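\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\hat{\widehat}
\def\tilde{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\bO}{\mathbf O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
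\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{An Elementary Analysis of Doubly Robust Estimators\\ with Continuous Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a continuous instrument, local treatment effects are ratios formed from boundary values or derivatives of dose-response functions. Zeng, Levis, Lee, Kennedy and Keele (2025) estimated these quantities by local polynomial regression of a doubly robust pseudo-outcome, and obtained oracle expansions, convergence rates and asymptotic normality. We give a short, self-contained proof of these results. The error in the pseudo-outcome is split once, before any smoothing, into a term that is centered given the instrument and a term that is small in absolute mean. A variance bound controls the first and the triangle inequality controls the second, so no separate analysis of the conditional bias is needed. One argument covers the function and its derivative, interior and boundary points, and both smoothness regimes. It also removes several regularity conditions and applies to the kernel-smoothed derivative estimator of the same authors.
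\end{abstract}

\section{Introduction}

Instrumental variables make it possible to learn about causal effects when treatment and outcome share unmeasured causes. Under monotonicity, a binary instrument identifies the average effect among compliers \citep{imbens1994}. A continuous instrument identifies a whole family of effects, indexed by the instrument value at which a unit switches into treatment. This family is the local instrumental variable (LIV) curve \citep{heckman1999,kennedy2019}.

\citet{zeng2025}, henceforth ZLLKK, developed a nonparametric theory for the LIV curve and for the effect in the maximal complier class. They reduced both problems to estimating a dose-response function: its derivative in the first case and its boundary values in the second. Their central result gives the convergence rate and limiting distribution of a local polynomial estimator of the derivative (their Theorems 3 and 4), built on the pseudo-outcome of \citet{kennedy2017}. The proof rests on a long comparison with an oracle estimator (their Lemma 1), which is adapted to the boundary for their Theorems 1 and 2. Related estimators have been analyzed through the stability of linear smoothers \citep{kennedy2023,bonvini2022,zeng2024}, and with explicit correction of the smoothing bias \citep{takatsu2025,ham2026}.

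In this paper, we derive all of these results of ZLLKK from two short lemmas. One concerns the smoother and does not involve the nuisance estimates. The other concerns the nuisance estimates and does not involve the kernel. The second adapts a known device: the expansion of a doubly robust score into two centered terms and a product of errors, which is standard for scalar functionals \citep{chernozhukov2022,chernozhukov2023,wager2024}. Related expansions appear in \citet{fisher2023} for spline regression of pseudo-outcomes. Our contribution is to apply the expansion conditionally on the instrument, in norms that also average over the training data. In these norms the estimated marginal density and the estimated marginal mean are ordinary sample means, and all nuisance errors can be bounded before the kernel enters. Apart from elementary facts, we use only the Lindeberg--Feller theorem.

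Section~\ref{sec:prelim} sets out the problem and states the two lemmas. Section~\ref{sec:lp} treats the local polynomial estimator and recovers Lemma 1 and Theorems 1--4 of ZLLKK. Section~\ref{sec:smooth} recovers their Theorem 5, on a smoothing estimator. Where an original statement has a misprint or leaves a condition implicit, we say so after the corresponding theorem. Section~\ref{sec:compare} compares the available arguments, and complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup \& Notation}

An observation $\bO=(\bX,Z,A,Y)$ consists of covariates $\bX\in\mathbb R^d$, an instrument $Z$ with support $\mathcal Z\subseteq\mathbb R$, a binary treatment $A$ and an outcome $Y$. Let $\pi(z\mid\bx)$ be the conditional density of $Z$, let $\mu(\bx,z)=\E[Y\mid\bX=\bx,Z=z]$, and put
\[
f(z)=\int\pi(z\mid\bx)\,d\PP(\bx),\qquad
\tau(z)=\int\mu(\bx,z)\,d\PP(\bx),\qquad \theta=\tau'.
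\]
Define $\delta$ in the same way as the dose-response function $\tau$, with $A$ in place of $Y$. Under the identification assumptions of ZLLKK, the LIV curve is $\tau'/\delta'$, and for $\mathcal Z=[0,1]$ the effect in the maximal complier class is $\{\tau(1)-\tau(0)\}/\{\delta(1)-\delta(0)\}$. The theorems concern $\tau$ and $\theta$ and need no causal assumptions.

There are three independent samples $D_1,D_2,T$, each of $n$ i.i.d.\ observations. We write $D=(D_1,D_2)$ and take $\bO$ independent of $D$. The average over $T$ is $\Pn$, the expectation given $D$ is $\PP[\,\cdot\,]$, and $\E$ averages over everything. The estimates $\hat\pi$ and $\hat\mu$ are computed from $D_1$.

For a target point $z_0$ and a bandwidth $h$, let $I=\mathcal Z\cap[z_0-h,z_0+h]$. The nuisance errors, assumed finite, are given by
\[
r_n^2=\sup_{z\in I}\E\big[\{\hat\pi(z\mid\bX)-\pi(z\mid\bX)\}^2\big],\qquad
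s_n^2=\sup_{z\in I}\E\big[\{\hat\mu(\bX,z)-\mu(\bX,z)\}^2\big].
\]
For a random variable $G=G(\bO,D)$ and $q\in\{1,2\}$ we use the local norms
\begin{equation}\label{eq:norm}
\|G\|_q=\esssup_{z\in I}\ \E\big[|G|^q\mid Z=z\big]^{1/q}.
\end{equation}
By Cauchy--Schwarz, $\|G\|_1\le\|G\|_2$ and $\|GH\|_1\le\|G\|_2\|H\|_2$. Functions written without arguments are evaluated at $\bO$, and $\lesssim$ hides constants that do not depend on $n$.

We call $\tau$ $\gamma$-smooth if it has $p=\lfloor\gamma\rfloor$ continuous derivatives and $|\tau^{(p)}(z)-\tau^{(p)}(z')|\le L|z-z'|^{\gamma-p}$. For integer $\gamma$, both conventions $p=\gamma-1$ and $p=\gamma$ are allowed.

\subsection{Regularity Assumptions}

\begin{assumption}[Boundedness]\label{ass:bound}
There are constants $\epsilon,C>0$ such that $|Y|\le C$ and, for all $\bx$ and all $z\in I$, we have $|\mu|\le C$ and $\epsilon\le\pi,\hat\pi\le C$.
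\end{assumption}

\begin{assumption}[Localization]\label{ass:local}
The kernel $K$ is a bounded symmetric probability density supported on $[-1,1]$, and $h\to0$, $nh\to\infty$. For large $n$, the set $I$ is an interval containing $[z_0,z_0+h]$ or $[z_0-h,z_0]$.
\end{assumption}

The conditions on the nuisance functions, kernel and bandwidth are those of ZLLKK. We allow $z_0$ to depend on $n$. The condition on $I$ then covers both of their cases: a fixed interior point, and $z_0=ch$ with $0\le c<1$ and $\mathcal Z=[0,1]$.

\subsection{The Estimator}

Using the second sample, set
\[
\hat f(z)=\frac1n\sum_{i\in D_2}\hat\pi(z\mid\bX_i),\qquad
\hat\tau_0(z)=\frac1n\sum_{i\in D_2}\hat\mu(\bX_i,z).
\]
With $w=f/\pi$ and $\hat w=\hat f/\hat\pi$, the true and estimated pseudo-outcomes are
\[
\xi=w(Y-\mu)+\tau,\qquad \hat\xi=\hat w(Y-\hat\mu)+\hat\tau_0 .
\]
Fix a degree $p$, and let
\[
U=\frac{Z-z_0}{h},\quad \bg(u)=(1,u,\dots,u^p)^\top,\quad
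\bk=\frac1hK(U)\bg(U),\quad \bS_n=\Pn[\bk\,\bg(U)^\top].
\]
The local polynomial coefficients and their oracle version are
\[
\hat\bbeta=\bS_n^{-1}\Pn[\bk\hat\xi],\qquad \tilde\bbeta=\bS_n^{-1}\Pn[\bk\xi],
\]
defined arbitrarily when $\bS_n$ is singular. Algorithm 1 of ZLLKK returns $\hat\tau(z_0)=\be_1^\top\hat\bbeta$ and, for $p\ge1$, $\hat\theta(z_0)=\be_2^\top\hat\bbeta/h$. As in their analysis, we fix one assignment of roles to the three samples. Our error bounds pass to an average over assignments by the triangle inequality.

When $\tau$ has $p$ derivatives, the target of $\hat\bbeta$ and the Taylor remainder are
\[
\bb=\big(\tau(z_0),\,h\tau'(z_0),\,\dots,\,h^p\tau^{(p)}(z_0)/p!\big)^\top,\qquad
\rho=\tau(Z)-\bg(U)^\top\bb .
\]

\subsection{A Framework for Bounding the Estimation Error}

The first lemma collects standard facts about kernel averages \citep[cf.][]{fan1996,tsybakov2009}, expressed in the norms \eqref{eq:norm}.

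\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{ass:bound} and \ref{ass:local}, for any $G=G(\bO,D)$, which may depend on $n$,
\[
\Pn[\bk G]=\Op(\|G\|_1),\qquad
(\Pn-\PP)[\bk G]=\Op\!\left(\frac{\|G\|_2}{\sqrt{nh}}\right).
\]
Moreover, $\bS_n-\E\bS_n=\op(1)$, the matrix $\bS_n$ is invertible with probability tending to one, and $\bS_n^{-1}=\Op(1)$.
\end{lemma}

Thus smoothing does not enlarge the order of a term, and it gains a factor $(nh)^{-1/2}$ on a term that is centered given $(D,Z)$. The second lemma shows that the first-order nuisance errors can all be placed in such a term.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass:bound}, on $\{Z\in I\}$ we can write $\hat\xi-\xi=M+Q$, where
\[
\E[M\mid D,Z]=0,\qquad
\|M\|_2\lesssim r_n+s_n+\frac1{\sqrt n},\qquad
\|Q\|_1\lesssim r_ns_n+\frac{1+s_n}{\sqrt n}.
\]
\end{lemma}

\section{Local Polynomial Estimation of the Dose-response Function and Its Derivative}\label{sec:lp}

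Combining the two lemmas bounds the whole coefficient vector at once.

\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{ass:bound} and \ref{ass:local},
\begin{equation}\label{eq:oracle}
\hat\bbeta-\tilde\bbeta=\Op(\Delta_n),\qquad
\Delta_n=\frac1{\sqrt n}+\frac{r_n+s_n}{\sqrt{nh}}+r_ns_n .
\end{equation}
If in addition $\tau$ is $\gamma$-smooth for some $\gamma>0$ and $p=\lfloor\gamma\rfloor$, then
\begin{equation}\label{eq:rate}
\hat\bbeta-\bb=\Op\!\left(h^\gamma+\frac{1+s_n}{\sqrt{nh}}+r_ns_n\right).
\end{equation}
\end{theorem}

The first coordinate at $z_0=ch$ gives Theorem 1 of ZLLKK. The second coordinate of \eqref{eq:oracle} at an interior point, divided by $h$, gives their Lemma 1. They write the oracle difference as a sum of two remainders whose orders add up to that of $\Delta_n$ (or $\Delta_n/h$). The two forms are equivalent, since the difference can be divided in proportion to those orders. Their requirements that $\gamma$ be an integer and that $f$, $\tau^{(\gamma)}$ and the conditional variance be continuous at the boundary are not needed.

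ZLLKK state the rate without the factor $1+s_n$. Their proof treats $\hat\mu$ as bounded, in which case $s_n=O(1)$ and the rates agree. With no restriction on $\hat\mu$ the factor is necessary. To see this, let $Y=0$, let $Z$ be uniform, let $X$ be an independent random sign, and take $\hat\pi=\pi$ and $\hat\mu=s_nX$. Then $r_n=0$, while the estimation error is proportional to $s_n$.

A single choice of bandwidth now serves for both estimands.

\begin{theorem}\label{thm:rates}
Under the conditions of \eqref{eq:rate}, suppose $s_n=O(1)$ and $r_ns_n=O(n^{-a})$ for some $a>0$. Let $\kappa=\min\{a,\gamma/(2\gamma+1)\}$ and $h\asymp n^{-\kappa/\gamma}$. Then
\[
\hat\tau(z_0)-\tau(z_0)=\Op(n^{-\kappa})
\qquad\text{and, if $p\ge1$,}\qquad
\hat\theta(z_0)-\theta(z_0)=\Op\big(n^{-\kappa(\gamma-1)/\gamma}\big).
\]
\end{theorem}

In Assumption 8 of ZLLKK, $\pi$ is $\alpha$-smooth, $\mu$ is $\beta$-smooth in $\bx$ and $\gamma$-smooth in $z$, and both are estimated at their minimax rates. This gives $s_n\to0$ and
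\[
a=\frac1{2+1/\gamma+d/\beta}+\frac1{2+(d+1)/\alpha}.
\]
For this value, $a\ge\gamma/(2\gamma+1)$ is equivalent to
\[
\frac{d/\beta}{(2+1/\gamma)(2+1/\gamma+d/\beta)}\le\frac{\alpha}{2\alpha+d+1}.
\]
When the inequality holds, the two rates are $n^{-\gamma/(2\gamma+1)}$ and $n^{-(\gamma-1)/(2\gamma+1)}$. Otherwise they are $n^{-a}$ and $n^{-a(\gamma-1)/\gamma}$. These are Theorems 2 and 3 of ZLLKK, in both regimes.

\subsection{Asymptotic Normality}

Now fix $z_0$. Let $J=[-1,1]$ if $z_0$ is interior to $\mathcal Z$. If $\mathcal Z$ is an interval with left or right endpoint $z_0$, let $J=[0,1]$ or $J=[-1,0]$, respectively; continuity and derivatives at $z_0$ are then one-sided. Define
\[
\bS=\int_JK\bg\bg^\top du,\qquad
\tilde\bS=\int_JK^2\bg\bg^\top du,\qquad
\bc=\int_Ju^{p+1}K\bg\,du,\qquad
\bV=\bS^{-1}\tilde\bS\bS^{-1},
\]
and let $\sigma^2(z)=\E[(\xi-\tau)^2\mid Z=z]$.

\begin{theorem}\label{thm:clt}
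Let Assumptions~\ref{ass:bound} and \ref{ass:local} hold at such a point $z_0$. Suppose that $f$ and $\sigma^2$ are continuous at $z_0$, that $\tau$ is $p$ times continuously differentiable near $z_0$, and that
\begin{equation}\label{eq:nuis}
r_n+s_n\to0,\qquad \sqrt{nh}\,r_ns_n\to0 .
\end{equation}
Then
\begin{equation}\label{eq:clt}
\sqrt{nh}\,\big(\hat\bbeta-\bb-\bS_n^{-1}\E[\bk\rho]\big)\dto N\big(0,\sigma^2(z_0)\bV/f(z_0)\big).
\end{equation}
If also $\tau^{(p+1)}(z_0)$ exists and $nh^{2p+3}=O(1)$, then $\bS_n^{-1}\E[\bk\rho]$ may be replaced in \eqref{eq:clt} by
\[
\frac{h^{p+1}\tau^{(p+1)}(z_0)}{(p+1)!}\,\bS^{-1}\bc .
\]
\end{theorem}

The second coordinate of \eqref{eq:clt} reads
\[
\sqrt{nh^3}\,\big(\hat\theta(z_0)-\theta(z_0)-\hat B_2\big)\dto N\big(0,\sigma^2(z_0)V_{22}/f(z_0)\big),
\qquad \hat B_2=\frac1h\be_2^\top\bS_n^{-1}\E[\bk\rho],
\]
and the last assertion replaces $\hat B_2$ by $B_2=h^p\tau^{(p+1)}(z_0)\be_2^\top\bS^{-1}\bc/(p+1)!$. At an interior point these are the two conclusions of Theorem 4 of ZLLKK, who write $\rho$ in Lagrange form. Their condition $nh^{2p+1}\to\infty$ is weakened here to $nh\to\infty$, and endpoints are included.

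We have corrected two misprints in the original statement. Its variance formula has $\varphi$ for $\xi$, and its bias formulas expand $\theta$ where the regression function $\tau$ is meant. The latter change is necessary: for $p=2$ and $\tau(z)=z^3$ we have $\theta^{(3)}=0$, although $B_2=h^2\int u^4K/\int u^2K$ is not negligible at $h=n^{-1/7}$.

\section{The Smoothing Estimator of the Derivative}\label{sec:smooth}

The second derivative estimator of ZLLKK follows the smoothing approach of \citet{branson2023}. In this section $K$ is an absolutely continuous function supported on $[-1,1]$, with $\int K=1$ and $\int(K')^2<\infty$. It may take negative values, so kernels of any order are allowed. Put $v(z)=-h^{-2}K'((z-z_0)/h)$ and
\[
\theta_h(z_0)=\int v(z)\tau(z)\,dz,\qquad
\varphi=v(Z)\frac{Y-\mu}{\pi}+\int v(z)\mu(\bX,z)\,dz .
\]
The estimator is $\hat\theta_h(z_0)=\Pn[\hat\varphi]$, where $\hat\varphi$ uses $\hat\pi,\hat\mu$ in place of $\pi,\mu$.

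\begin{theorem}\label{thm:smooth}
Let $z_0$ be a fixed interior point, let $h\to0$, and let Assumption~\ref{ass:bound} hold. Then
\[
\hat\theta_h(z_0)-\theta_h(z_0)=(\Pn-\PP)[\varphi]
+\Op\!\left(\frac{r_n+s_n}{\sqrt{nh^3}}+\frac{r_ns_n}{h}\right).
\]
If also $\Var(Y\mid\bX,Z)$ is bounded away from zero, $nh\to\infty$, and \eqref{eq:nuis} holds, then $\sigma_n^2=\Var(\varphi)\asymp h^{-3}$ and
\[
\sqrt n\,\{\hat\theta_h(z_0)-\theta_h(z_0)\}/\sigma_n\dto N(0,1).
\]
\end{theorem}

This is Theorem 5 of ZLLKK, with $nh\to\infty$ in place of $nh^3\to\infty$ and with no smoothness condition on $\mu$. The support condition on $K$ is not listed in their theorem, but their proof uses it too, since $r_n$ and $s_n$ give no control outside $I$. Our proof repeats the splitting of Lemma~\ref{lem:split}, conditioning on $\bX$ rather than $Z$. In this case it is essentially the argument of \citet{chernozhukov2023} for a localized functional.

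\section{A Comparison of Proof Approaches}\label{sec:compare}

ZLLKK, following \citet{kennedy2017}, begin by splitting the measure as $\Pn=(\Pn-\PP)+\PP$. For the first part they expand $\hat\xi-\xi$ into four terms. For the second they compute the conditional bias and expand it into four further terms. Each of the eight is bounded inside a kernel integral, and the calculation has to be revisited at the boundary. The oracle estimator is then handled by a boundary theorem of \citet{fan1996}, an exercise in \citet{tsybakov2009}, and a modification of a proof of \citet{sawada2024}.

The shortest alternative we know is the stability argument of \citet{kennedy2023}, used for dose-response estimation by \citet[Proposition 2.2]{bonvini2022} and \citet[Theorem 2]{zeng2024}. These two results assume uniform consistency of $\hat\xi$ and a lower bound on the conditional variance, and they give an $\op$ remainder rather than the explicit order \eqref{eq:oracle}. They also leave the conditional bias to be computed and then smoothed. Bounding it by its supremum over the window introduces the supremum of a random function, which $r_n$ and $s_n$ do not control.

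Here we split the pseudo-outcome, and do so once. The product of errors stays inside the sample average, where its absolute mean is already small enough, so the second expansion disappears. The norms \eqref{eq:norm} average over $D$ before taking the supremum in $z$, so no random supremum arises and the nuisance errors need no kernel integrals of their own. For the error bounds, the location of $z_0$ matters only in a lower bound on $\E\bS_n$, for which half a window suffices. Finally, Lemma~\ref{lem:smooth} also controls the oracle noise and the Taylor remainder, so no results on local polynomial regression have to be imported.

\section{Discussion}

The rates and limit laws of ZLLKK follow from one algebraic identity, first and second moment bounds, and the Lindeberg--Feller theorem. The shorter argument leaves their rates unchanged. It weakens some hypotheses and gives asymptotic normality at the endpoints of the support, which are the points relevant to the maximal complier class.

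The proof relies on the independence of the three samples, and its conclusions are pointwise. Uniform confidence bands and estimators without sample splitting require further tools \citep{takatsu2025,ham2026}. It would be useful to know how much of that theory can be shortened by the same splitting.

\appendix

\section{Proof of Auxiliary Lemmas}

By Assumption~\ref{ass:bound}, $\epsilon\le f\le C$ and $\epsilon/C\le w\le C/\epsilon$ for $z\in I$. We pass from moment bounds to $\Op$ bounds by Markov's inequality.

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Since $|\bk|\lesssim h^{-1}\ind\{Z\in I\}$ and $\PP(Z\in I)\le2Ch$, we have $\E|\bk G|^q\lesssim h^{1-q}\|G\|_q^q$. The summands of $\Pn[\bk G]$ are i.i.d.\ given $D$, so
\[
\E\big|\Pn[\bk G]\big|\le\E|\bk G|\lesssim\|G\|_1,\qquad
\E\big|(\Pn-\PP)[\bk G]\big|^2\le\frac{\E|\bk G|^2}{n}\lesssim\frac{\|G\|_2^2}{nh}.
\]
Taking $G=1,U,\dots,U^p$ gives $\bS_n-\E\bS_n=\op(1)$. By Assumption~\ref{ass:local},
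\[
\E\bS_n\succeq\epsilon\int_HK\bg\bg^\top du\qquad\text{for $H=[0,1]$ or $H=[-1,0]$.}
\]
Both of these fixed matrices are positive definite, because $K$ has mass $1/2$ on $H$ and a nonzero polynomial has finitely many zeros. Hence the smallest eigenvalue of $\bS_n$ exceeds a positive constant with probability tending to one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Let $m=\hat\mu-\mu$ and $\bar\tau(z)=\int\hat\mu(\bx,z)\,d\PP(\bx)$. From the definitions of $\hat\xi$ and $\xi$,
\begin{equation}\label{eq:identity}
\hat\xi-\xi=
\underbrace{(\hat w-w)(Y-\mu)-\{wm-(\bar\tau-\tau)\}}_{M}
+\underbrace{(\hat\tau_0-\bar\tau)-(\hat w-w)m}_{Q}.
\end{equation}
By Bayes' rule, the law of $\bX$ given $D$ and $Z=z$ is $d\PP(\bx)/w(\bx,z)$. Therefore
\begin{equation}\label{eq:bayes}
\E[wm\mid D,Z]=\bar\tau-\tau,\qquad \|m\|_2\lesssim s_n,\qquad \|\hat\pi-\pi\|_2\lesssim r_n .
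\end{equation}
Together with $\E[Y-\mu\mid D,\bX,Z]=0$, this shows that $\E[M\mid D,Z]=0$.

Given $D_1$, both $\hat f(z)$ and $\hat\tau_0(z)$ are averages of $n$ i.i.d.\ terms, with means $\int\hat\pi(z\mid\bx)\,d\PP(\bx)$ and $\bar\tau(z)$. The unconditional second moments of the terms are at most $C^2$ and $(C+s_n)^2$. By Jensen's inequality, the first mean is within $r_n$ of $f(z)$ in root mean square. Hence
\[
\|\hat f-f\|_2\le r_n+\frac{C}{\sqrt n},\qquad
\|\hat\tau_0-\bar\tau\|_2\le\frac{C+s_n}{\sqrt n}.
\]
Since $\hat w-w=\{(\hat f-f)-w(\hat\pi-\pi)\}/\hat\pi$, it follows that $\|\hat w-w\|_2\lesssim r_n+n^{-1/2}$. Conditional centering does not increase a second moment, so
\[
\|M\|_2\le2C\|\hat w-w\|_2+\|wm\|_2,\qquad
\|Q\|_1\le\|\hat\tau_0-\bar\tau\|_2+\|\hat w-w\|_2\|m\|_2 .
\]
Substituting the preceding bounds proves the lemma.
\end{proof}

\section{Proof of Main Results}

We use the Lindeberg--Feller theorem in the following form \citep[Proposition 2.27]{vdv1998}. Let $\zeta_n$ be mean-zero random vectors with $\Cov(\zeta_n)\to\Sigma$ and $\E[|\zeta_n|^2\ind\{|\zeta_n|>t\sqrt n\}]\to0$ for every $t>0$. Then $n^{-1/2}$ times a sum of $n$ independent copies of $\zeta_n$ converges in distribution to $N(0,\Sigma)$. In the first three proofs we work on the event that $\bS_n$ is invertible.

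\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Both $M$ and $\xi-\tau=w(Y-\mu)$ are centered given $(D,Z)$, and $\Pn[\bk\,\bg(U)^\top\bb]=\bS_n\bb$. Thus
\begin{align}
\bS_n(\hat\bbeta-\tilde\bbeta)&=(\Pn-\PP)[\bk M]+\Pn[\bk Q],\label{eq:one}\\
\bS_n(\tilde\bbeta-\bb)&=(\Pn-\PP)[\bk(\xi-\tau)]+\Pn[\bk\rho].\label{eq:two}
\end{align}
Lemma~\ref{lem:smooth} and \eqref{eq:one} give $\hat\bbeta-\tilde\bbeta=\Op(\|M\|_2/\sqrt{nh}+\|Q\|_1)$. This is $\Op(\Delta_n)$ by Lemma~\ref{lem:split}, since $h\le1\le nh$ for large $n$.

We have $\|\xi-\tau\|_2\lesssim1$ and, for $\gamma$-smooth $\tau$, Taylor's theorem gives $\|\rho\|_1\le Lh^\gamma/p!$. Lemma~\ref{lem:smooth} and \eqref{eq:two} then give $\tilde\bbeta-\bb=\Op((nh)^{-1/2}+h^\gamma)$. Adding the two bounds and using $r_n\le C$ yields \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
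We have $h^\gamma\asymp n^{-\kappa}$ and $r_ns_n\lesssim n^{-\kappa}$. Also $(nh)^{-1/2}\lesssim n^{-\kappa}$, because $\kappa\le\gamma/(2\gamma+1)$ is equivalent to $1-\kappa/\gamma\ge2\kappa$. By \eqref{eq:rate}, $\hat\bbeta-\bb=\Op(n^{-\kappa})$. Take the first coordinate, and the second coordinate divided by $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
By \eqref{eq:nuis}, $\sqrt{nh}\,\Delta_n\to0$. Since $\|\rho\|_2\to0$, Lemma~\ref{lem:smooth} gives $\sqrt{nh}\,(\Pn-\PP)[\bk\rho]=\op(1)$. So \eqref{eq:oracle} and \eqref{eq:two} imply
\[
\sqrt{nh}\,\big(\hat\bbeta-\bb-\bS_n^{-1}\E[\bk\rho]\big)=\bS_n^{-1}\sqrt n\,\Pn[\zeta_n]+\op(1),
\qquad \zeta_n=\sqrt h\,\bk(\xi-\tau).
\]
Substituting $z=z_0+hu$ and using continuity at $z_0$,
\begin{align*}
\E\bS_n&=\int_JK\bg\bg^\top f(z_0+hu)\,du\ \to\ f(z_0)\bS,\\
\Cov(\zeta_n)&=\int_JK^2\bg\bg^\top(\sigma^2f)(z_0+hu)\,du\ \to\ \sigma^2(z_0)f(z_0)\tilde\bS .
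\end{align*}
The vector $\zeta_n$ has mean zero and $|\zeta_n|\lesssim h^{-1/2}=o(\sqrt n)$, so Lindeberg's condition holds. Lemma~\ref{lem:smooth} gives $\bS_n^{-1}\to\bS^{-1}/f(z_0)$ in probability, and \eqref{eq:clt} follows by Slutsky's lemma.

If $\tau^{(p+1)}(z_0)$ exists, Taylor's theorem with Peano's remainder gives, uniformly over $Z\in I$,
\[
\rho=h^{p+1}\left\{\frac{\tau^{(p+1)}(z_0)}{(p+1)!}U^{p+1}+o(1)\right\}.
\]
Since $\E[\bk U^{p+1}]\to f(z_0)\bc$ and $\E|\bk|\lesssim1$, the two centering terms differ by $\op(h^{p+1})$. This is $\op((nh)^{-1/2})$ when $nh^{2p+3}=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
Let $\eta=1/\hat\pi-1/\pi$. By \eqref{eq:bayes}, $\|\eta\|_2\lesssim r_n$ and $\|m\|_2\lesssim s_n$. The conditions on $K$ give $\int|v|\lesssim h^{-1}$ and $\int v^2\asymp h^{-3}$. For small $h$ we have $\int v(z)m(\bX,z)\,dz=\E[vm/\pi\mid D,\bX]$, so the analogue of \eqref{eq:identity} is
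\[
\hat\varphi-\varphi=\Big(v\eta(Y-\mu)-\big\{vm/\pi-\E[vm/\pi\mid D,\bX]\big\}\Big)-v\eta m .
\]
The term in large parentheses is centered given $D$ and has second moment $\lesssim(r_n+s_n)^2\int v^2$. Its sample average is therefore $\Op((r_n+s_n)/\sqrt{nh^3})$. The last term has absolute mean $\lesssim r_ns_n\int|v|$, so its sample average is $\Op(r_ns_n/h)$. As $\PP[\varphi]=\theta_h(z_0)$, this proves the expansion. Under \eqref{eq:nuis}, its remainder is $\op((nh^3)^{-1/2})$.

Let $W=v(Y-\mu)/\pi$. Then $\E W=0$, and the variance condition gives $\E W^2\asymp\int v^2\asymp h^{-3}$, whereas $|\varphi-W|\lesssim h^{-1}$. Hence $\sigma_n^2/\E W^2\to1$ and $\sqrt n\,(\Pn-\PP)[\varphi-W]/\sigma_n=\Op(\sqrt h)$. It remains to check Lindeberg's condition for $\zeta_n=W/\sigma_n$. Since $|\zeta_n|\lesssim h^{-1/2}|K'(U)|$, for each $t>0$ there is $t'>0$ such that
\[
\E\big[\zeta_n^2\ind\{|\zeta_n|>t\sqrt n\}\big]\lesssim\int K'(u)^2\,\ind\big\{|K'(u)|>t'\sqrt{nh}\big\}\,du .
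\]
The right side tends to zero by dominated convergence.
\end{proof}

\end{document}
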